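# Near-Optimal Acceleration of Lloyd's Algorithm for Strongly Convex Sum-of-Minimum Optimization on Large Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum-of-minimum objective averages $N$ terms of the form $\min_{j\le k}f_i(x_j)$. The generalized Lloyd's algorithm of Ding, Chen, Wang and Yin reaches an $\epsilon$-stationary point, without increasing the objective, in $O(T)$ passes over the data, where $T=L\Delta/\epsilon^2$. We determine how far this can be improved when the $f_i$ are $L$-smooth and strongly convex with condition number $\kappa$. Suppose that $k\ge2$ is fixed, $\kappa$ and $T$ exceed an absolute constant, $N\gtrsim T^3$, and the dimension is unrestricted. Then the optimal number of value-and-gradient calls for randomized algorithms is $N\min\{T,\kappa\sqrt T\}$, up to a $\log\log T$ factor. Thus the best rate after $P$ passes changes from $1/P$ to $\kappa^2/P^2$ at $P\approx\kappa^2$. The acceleration cannot come from momentum: in the same regime, every method that works in full passes needs $\Omega(T)$ of them.

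## 1. Introduction

Ding, Chen, Wang and Yin [1] introduced the sum-of-minimum problem

$$\operatorname*{minimize}_{X=(x_1,\dots,x_k)}\quad F(X)=\frac1N\sum_{i=1}^N\min_{j\in[k]}f_i(x_j),\tag{1.1}$$

which includes $k$-means and mixed linear regression. Their method has two phases, a randomized seeding and a generalization of Lloyd's algorithm [2]. This paper asks how far the guarantee for the second phase can be improved.

A Lloyd iteration assigns each $f_i$ to its best center and then takes a gradient step in each cluster. Let $G$ be the squared norm of the cluster gradients, weighted by cluster size, and let $\Delta$ bound the initial gap $F(X^{(0)})-F^*$. For $L$-smooth $f_i$, Theorem 4.6 of [1] gives

$$\min_{0\le t\le P}G(X^{(t)})\le\frac{2L\Delta}{P+1}.\tag{1.2}$$

Hence $O(T)$ passes give $G\le\epsilon^2$, where $T=L\Delta/\epsilon^2$. The bound for their momentum variant [1, Theorem 4.7] has the same order.

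Neither bound uses strong convexity, although the seeding analysis in [1] assumes it. For $k=1$, strong convexity gives a linear rate. Even without convexity, variance reduction needs only $O(N+\sqrt N\,T)$ calls when $k=1$ [3, 4], which is $O(1)$ passes once $N\ge T^2$. We show that neither improvement extends to $k\ge2$, but that a different one does. For smooth, strongly convex $f_i$ with condition number $\kappa$, our contributions are the following.

- **An accelerated algorithm.** For fixed $k$ and $N\ge T^2$, a lazy version of Lloyd's algorithm needs $O(N\kappa\sqrt T\log\log T)$ oracle calls in expectation. The dependence on the accuracy drops from $\epsilon^{-2}$ to nearly $\epsilon^{-1}$.
- **A nearly matching lower bound.** If $\kappa,T$ exceed an absolute constant and $N\gtrsim T^3+k$, every randomized algorithm needs $\Omega(N\min\{T,\kappa\sqrt T\})$ calls on some high-dimensional instance. This holds even if the oracle returns derivatives of all orders.
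- **A lower bound for full passes.** Under the same conditions, every algorithm needs $\Omega(T)$ rounds if each round has at most $N^2$ calls. Strong convexity therefore does not help methods that work in full passes, with or without momentum.

The acceleration rests on one observation. Reclassification is expensive only if many indices lie near a cluster boundary. In that case, strong convexity provides a move that pushes many of them across and lowers $F$ substantially. The hard instances keep as many indices near the boundary as this observation allows, and hide a fresh random bit in each pair of them at every stage.

Section 2 reviews earlier work and defines the task. Section 3 describes the algorithm, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices. We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm.

## 2. Related Work and Preliminary

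### 2.1. Related work

The best published bound that we know for this task is (1.2). For classical $k$-means, Har-Peled and Sadri [5] bound the iteration counts of some variants of Lloyd's algorithm in terms of $N$ and the spread of the data. Pokojovy, Jobe and Lacoste-Julien [6] analyze Lloyd's algorithm as a Frank–Wolfe method.

For smooth nonconvex finite sums, the $O(N+\sqrt N\,T)$ bound of SPIDER and PAGE [3, 4] was recently shown to be optimal by Peng, Tang and Jia [7]. Nguyen, Yurtsever, Sra and Toh [8] obtain this rate for difference-of-convex programs whose subtracted components are smooth on average. That assumption fails for (1.1), because the gradient of a term jumps when its index changes cluster.

Our algorithm borrows three ideas. Skipping reassignments with bounds computed from old data is due to Elkan [9]; see also [10]. The gradient estimator is of SVRG type [11]. That points near a boundary allow improving moves is familiar from Hartigan's method [12]. Turning the failure of a fast method into a descent direction is also in the spirit of [13]. The new ingredient is the amortization that charges reclassification to the decrease of $F$.

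Our hard instances use a chain of hidden random vectors, as in [14, 15, 16], and a smooth selector of the current stage, as in [17]. Spreading each stage's secret over a table of signs, one row per component, is also the device of [7]. Here the secret is delivered through the cluster assignment. This makes each stage cost $\Omega(N)$ calls without shortening the chain as $N$ grows.

### 2.2. Definitions and assumptions

**Assumption 2.1.** Each $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, and $F(X^{(0)})-F^*\le\Delta$ for a given starting point $X^{(0)}$. We put $\kappa=L/\mu$ and $T=L\Delta/\epsilon^2$.

A partition $C=(C_1,\dots,C_k)$ of $[N]$ is *admissible* at $X$ if $f_i(x_j)=\min_lf_i(x_l)$ whenever $i\in C_j$. Define

$$p_j=\frac{|C_j|}N,\qquad\nabla_j=\frac1{|C_j|}\sum_{i\in C_j}\nabla f_i(x_j),\qquad\langle h,h'\rangle_C=\sum_jp_j\langle h_j,h'_j\rangle,$$

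with $\nabla_j=0$ for an empty cluster. The stationarity measure of [1] is $G(X,C)=\|\nabla\|_C^2$. We write $G(X)$ when ties go to the smallest index, as they do in [1].

**Definition 2.2.** A point $X$ is an *$\epsilon$-solution* if $F(X)\le F(X^{(0)})$ and $G(X,C)\le\epsilon^2$ for some admissible $C$.

Lloyd's algorithm satisfies the first condition automatically. Without it the task would be trivial, since one could place all centers at the minimizer of $\sum_if_i$.

An *oracle call* at $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A *pass* calls every $f_i$ at every center. A *round* is a batch of calls chosen before any of them is answered. Only oracle calls are counted.

## 3. Algorithms

Rescale so that $L=1$ and $\epsilon=5$; then $\Delta=25T$ and $\mu=1/\kappa$. The *Lloyd step* from $X$ is the point $X-\nabla$.

The algorithm runs in epochs. An epoch has parameters $W>0$ and an integer $R\ge1$ with $\mu\sqrt W\ge4R$. It starts from a point $z^0$ with at most $k$ centers and takes steps $z^{t+1}=z^t+h^t$. Put

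$$D_{jl}=\|z_j^0-z_l^0\|,\qquad D_j=\min_{l\ne j}D_{jl},\qquad\lambda_{jl}=D_{jl}/\sqrt W,$$

with $D_j=\infty$ if there is only one center.

### 3.1. Lazy reclassification

To *refresh* $i$ is to call $f_i$ at all current centers, store the answers, and assign $i$ to its best center. Let $s_i$ be the time of its last refresh. The stored linearization

$$\hat f_{ij}=f_i(z_j^{s_i})+\langle\nabla f_i(z_j^{s_i}),z_j^t-z_j^{s_i}\rangle$$

satisfies $0\le f_i(z_j^t)-\hat f_{ij}\le\frac12\|z_j^t-z_j^{s_i}\|^2$. At time $t$, an index $i\in C_j$ is refreshed if

$$\hat f_{ij}+\tfrac12\|z_j^t-z_j^{s_i}\|^2\ge\hat f_{il}\quad\text{for some }l\ne j.\tag{3.1}$$

We give this refresh the *label* $(j,l)$, for one such $l$, and the *age* $t-s_i$. If (3.1) fails, $j$ is still the unique best center. The maintained partition is therefore always exact.

For each $j$, draw a list $I_j$ of $2R^3$ independent uniform indices from $C_j$, and set

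$$\hat\nabla_j=\frac1{|C_j|}\sum_{i\in C_j}\nabla f_i(z_j^{s_i})+\frac1{2R^3}\sum_{i\in I_j}\big(\nabla f_i(z_j^t)-\nabla f_i(z_j^{s_i})\big).\tag{3.2}$$

These calls do not count as refreshes.

### 3.2. Steps and probes

**Steps.** Let $n_{jl}$ count the indices refreshed at time $t$ that now lie in $C_j$ and satisfy $f_i(z_l^t)-f_i(z_j^t)\le R$. Put $\pi_t=\max_{j\ne l}n_{jl}/N$, or $\pi_t=0$ if there is one center. Write $e_{jl}^t$ for the unit vector along $z_j^t-z_l^t$.

- If $\pi_tR<3\|\hat\nabla\|_C$, take the *gradient step* $h^t=-\hat\nabla/\|\hat\nabla\|_C$.
- Otherwise take the *translation step*, which moves every center by $e^t_{jl}$ for a maximizing pair $(j,l)$.

In both cases $\|h^t\|_C=1$.

**Probes.** Let $c_0$ be the probability that a standard Gaussian exceeds $4.5$, and let $C_*=26/c_0^2$. For each pair $(j,l)$ define age levels

$$a_0=\lceil\sqrt R/\lambda_{jl}\rceil,\qquad a_{\nu+1}=\lceil2\sqrt{a_\nu R}\rceil,\qquad J=\lceil\log_2\log_2(4R)\rceil.$$

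Take a level $\rho=a_\nu\le R$ and a multiple $t_0$ of $\rho$. Let $U$ be the set of indices having a refresh with label $(j,l)$, age in $[a_\nu,a_{\nu+1})$, and time in $(t_0,t_0+\rho]$. This window is *crowded* if $|U|\ge C_*N\rho/R$. Its *probe* is $z^{t_0}+Z$, where

$$Z_{j'}=\sqrt\rho\sum_tg_th^t_{j'}+\rho\lambda_{jl}\,g\,e^{t_0}_{jl}\quad\text{for }j'\in\{j,l\},\tag{3.3}$$

and $Z_{j'}=0$ otherwise. The sum runs over the steps taken at times in $[t_0,t_0+\rho)$, and $g,g_t$ are independent standard Gaussians.

### 3.3. Lazy Lloyd's algorithm

**Algorithm 1 (Epoch).** For $t=0,1,2,\dots$:

1. If $t=0$, refresh every index. Otherwise refresh according to (3.1).
2. Stop if one of the following holds:
   - (a) $p_jD_j^2<W$ for some $j$;
   - (b) more than $(7+2JC_*)k^2N$ refreshes have occurred after time $0$;
   - (c) $t=R$.
3. Compute (3.2). Stop if (d) $\|\hat\nabla\|_C\le4$.
4. Take the step $h^t$.

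Let $\tau$ be the stopping time. The *candidates* are $z^\tau$ and its Lloyd step. In case (a), add $z^\tau$ with center $j$ deleted. In case (b), if a crowded window exists, choose one and add its probe and the Lloyd step from $z^{t_0}$.

**Algorithm 2 (Lazy Lloyd's algorithm).** Set $X=X^{(0)}$ and repeat:

1. Make a pass at $X$. If $G(X)\le25$, return $X$.
2. Put $\Gamma=F(X^{(0)})-F(X)$, $W=\Gamma/8$ and $R=\lfloor\mu\sqrt W/4\rfloor$. If $R=0$, replace $X$ by its Lloyd step and go to 1.
3. Run Algorithm 1 from $X$, and make a pass at each candidate $Y$. Apply the first rule that some candidate satisfies:
   - if $G(Y)\le25$ and $F(Y)\le F(X^{(0)})$, return $Y$;
   - if $F(Y)\le F(X)-R$, set $X=Y$;
   - if $Y$ has fewer centers than $X$ and $F(Y)\le F(X)+4W$, set $X=Y$.

In the output, deleted centers are restored as copies of the first center and receive empty clusters. No deletion is ever accepted if $F(X^{(0)})$ is below the optimal value with $k-1$ centers.

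## 4. Theoretical Analysis

### 4.1. Convergence rate of lazy Lloyd's algorithm

**Theorem 4.1.** *Let Assumption 2.1 hold, with $k\ge2$, $T\ge1$ and $N\ge T^2$. Algorithm 2 returns an $\epsilon$-solution almost surely, and its expected number of oracle calls is*

$$O\Big(k^4N\min\{T,\kappa\sqrt T\}\,\log\log\big(16+T/\kappa^2\big)\Big).$$

The proof, in Appendix A, shows that an epoch costs $O(\log\log R)$ passes and, with constant probability, makes the progress of $R$ Lloyd iterations. The algorithm uses $L$, $\mu$ and $\epsilon$, but not $\Delta$. The saving is in oracle calls only, since the test (3.1) still reads every stored record at each step. The constants are not optimized.

### 4.2. Lower bounds

**Theorem 4.2.** *There are absolute constants $c,C_0>0$ with the following property. Let $k\ge2$, $\kappa\ge C_0$, $T\ge C_0$ and $N\ge C_0(T^3+k)$. There is a distribution over $C^\infty$ instances satisfying Assumption 2.1, in dimension $d\le N$, on which every randomized algorithm making at most*

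$$cN\min\{T,\kappa\sqrt T\}$$

*calls returns an $\epsilon$-solution with probability at most $1/4$. This remains true if a call returns all derivatives of $f_i$ at $x$.*

**Theorem 4.3.** *Under the hypotheses of Theorem 4.2, there is also such a distribution on which every randomized algorithm using at most $cT$ rounds, each of at most $N^2$ calls, returns an $\epsilon$-solution with probability at most $1/4$.*

Both theorems are proved in Appendix B. For fixed $k$ and in the range of Theorem 4.2, the best accuracy for a budget of $P$ passes is therefore

$$\epsilon^2\asymp L\Delta\cdot\min\{1/P,\ \kappa^2/P^2\},$$

up to doubly logarithmic factors. The rate (1.2) is optimal for about $\kappa^2$ passes, and it is not optimal much beyond that. By Theorem 4.3, the faster rate requires many iterations that are far cheaper than a pass.

## 5. Conclusion

On large datasets, strong convexity improves the rate of the Lloyd phase from $1/P$ to essentially $\kappa^2/P^2$, and no further. The improvement comes from avoiding reclassification and is unavailable to full-pass methods. We leave open the $\log\log$ factor, the dependence on $k$, condition numbers close to $1$, and the complexity when $N$ is small compared with $T^3$.

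## Appendix A. Convergence of lazy Lloyd's algorithm

Let $C$ be admissible at $X$, and let $c(i)$ be the cluster of $i$. Smoothness gives, for every $h$,

$$F(X+h)\le F(X)+\langle\nabla,h\rangle_C+\tfrac12\|h\|_C^2-\Xi(X,h),\tag{A.1}$$

where

$$\Xi(X,h)=\frac1N\sum_i\Big[f_i(x_{c(i)}+h_{c(i)})-\min_lf_i(x_l+h_l)\Big].$$

Every summand of $\Xi$ is nonnegative. In particular, a Lloyd step lowers $F$ by at least $G/2$.

**Lemma A.1.** *Suppose an epoch takes at least one step, and let $j\ne l$. Then $\lambda_{jl}\ge1$, and every step satisfies $\|h_j^t\|\le\lambda_{jl}$. At all times $t\le\tau$ we have $\frac12D_{jl}\le\|z_j^t-z_l^t\|\le\frac32D_{jl}$ and*

$$\langle\nabla f_i(z_j^t+v)-\nabla f_i(z_l^t+v),e_{jl}^t\rangle\ge2R\lambda_{jl}\quad\text{for all }i,v.\tag{A.2}$$

*A refresh of $i$ at time $t$ with label $(j,l)$ and age $a$ satisfies*

$$f_i(z_l^t)-f_i(z_j^t)\le a^2\lambda_{jl}^2.\tag{A.3}$$

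*Proof.* A step is taken only if $p_jD_j^2\ge W$. Hence $\lambda_{jl}\ge1$ and $\|h_j^t\|\le p_j^{-1/2}\le D_j/\sqrt W\le\lambda_{jl}$. In $R$ steps, center $j$ moves by at most $RD_j/\sqrt W\le D_j/4$, which gives the distance bounds.

By strong convexity, the left side of (A.2) is at least $\mu D_{jl}/2\ge2R\lambda_{jl}$. By (3.1), the left side of (A.3) is at most $\frac12\|z_j^t-z_j^{s_i}\|^2+\frac12\|z_l^t-z_l^{s_i}\|^2\le a^2\lambda_{jl}^2$. ∎

**Lemma A.2.** *With probability at least $1/2$, all estimates in an epoch satisfy $\|\hat\nabla-\nabla\|_C\le1$.*

*Proof.* The estimate (3.2) is unbiased. An index in $C_j$ has belonged to cluster $j$ at all times since $s_i$. Conditionally on the past, smoothness and Cauchy–Schwarz therefore give

$$2R^3\,\mathbb E\|\hat\nabla-\nabla\|_C^2\le\frac1N\sum_j\sum_{i\in C_j}\|z_j^t-z_j^{s_i}\|^2\le R\sum_{s<t}\|h^s\|_{C^s}^2\le R^2,$$

where $C^s$ is the partition at time $s$. By Markov's inequality, each of the at most $R$ estimates fails with probability at most $1/(2R)$. ∎

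Call the epoch *accurate* if this event occurs. Call a refresh with label $(j,l)$ and age $a$ *young* if $a^2\lambda_{jl}^2\le R$, and *old* otherwise.

**Lemma A.3.** *In an accurate epoch, each step lowers $F$ by at least $2$. If $F(z^0)-F(z^\tau)<R$, there are at most $7k^2N$ young refreshes.*

*Proof.* Write $\hat g=\|\hat\nabla\|_C>4$, $\Xi_t=\Xi(z^t,h^t)$ and $\theta_t=F(z^t)-F(z^{t+1})$.

For a gradient step, (A.1) gives $\theta_t\ge\hat g-\frac32+\Xi_t\ge\hat g/2+\Xi_t$, and $\hat g>\pi_tR/3$.

For a translation by $e=e_{jl}^t$, integrate (A.2). Every index counted in $n_{jl}$ satisfies $f_i(z_j^t+e)-f_i(z_l^t+e)\ge-R+2R=R$. Hence $\Xi_t\ge\pi_tR\ge3\hat g$, and $\theta_t\ge\Xi_t-\hat g-\frac32\ge\Xi_t/2$.

In both cases,

$$\theta_t\ge\max\{2,\ \pi_tR/6,\ \Xi_t/2\}.\tag{A.4}$$

Now consider a young refresh at time $t$ with label $(j,l)$. If the index stays in $C_j$, it is counted in $n_{jl}$ by (A.3). If it moves to $C_{j'}$, it is either counted in $n_{j'j}$ or contributes more than $R/N$ to $\Xi_{t-1}$. So time $t$ has at most $k^2N\pi_t+N\Xi_{t-1}/R$ young refreshes. Use this bound for $t<\tau$ and the bound $N$ for $t=\tau$. By (A.4), the total is at most $(6k^2+3)N\le7k^2N$. ∎

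**Lemma A.4.** *If there are more than $2JC_*k^2N$ old refreshes, a crowded window exists. For a crowded window with $G(z^{t_0})\le2R$, the probe satisfies $F(z^{t_0}+Z)\le F(z^{t_0})-R$ with probability at least $c_0/4$.*

*Proof.* Induction gives $a_\nu\ge4R(4R)^{-2^{-\nu}}$, so $a_J>R$. Every old age thus lies in $[a_\nu,a_{\nu+1})$ for some $\nu<J$. Some label and level account for at least $2C_*N$ refreshes. With $\rho=a_\nu$, there are at most $2R/\rho$ windows, and an index has at most one refresh of age at least $\rho$ in each. One of these windows is crowded.

Fix a crowded window. Write $z=z^{t_0}$, $\lambda=\lambda_{jl}$ and $\Theta=\rho R\lambda^2$. Then $R\le\rho^2\lambda^2\le\Theta$. For a displacement $Y$, put $|Y|^2=\|Y_j\|^2+\|Y_l\|^2$.

Each $i\in U$ belongs to $C_j$ at time $t_0$, because its refresh has age at least $\rho$. Define

$$\varphi_i(Y)=f_i(z_j+Y_j)-f_i(z_l+Y_l),\qquad\ell_i(Y)=\langle\nabla f_i(z_j),Y_j\rangle-\langle\nabla f_i(z_l),Y_l\rangle.$$

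Then $|\varphi_i(Y)-\varphi_i(0)-\ell_i(Y)|\le\frac12|Y|^2$.

Let $t$ be the time of the refresh of $i$, and take $Y=z^t-z$. Its age satisfies $a^2\le4\rho R$, so (A.3) gives $\varphi_i(Y)\ge-4\Theta$. Also $\frac12|Y|^2\le\Theta$. Therefore

$$\varphi_i(0)\ge-5\Theta-|\ell_i(Y)|.$$

The variable $\ell_i(Z)$ is a centered Gaussian; let $s$ be its standard deviation. The first term of (3.3) and Cauchy–Schwarz give $s\ge|\ell_i(Y)|$. The second term and (A.2) give $s\ge2\Theta$. Hence $\varphi_i(0)\ge-3.5s$, and $\varphi_i(0)+\ell_i(Z)\ge2\Theta$ with probability at least $c_0$.

With probability at least $c_0/2$, this inequality holds for at least a $c_0/2$ fraction of $U$. Moreover $\mathbb E|Z|^2\le4\rho^2\lambda^2$. So with probability at least $c_0/4$, it holds for that fraction and also $|Z|^2\le16\rho^2\lambda^2/c_0$. On this event,

$$\Xi(z,Z)\ge c_0\Theta|U|/N-\tfrac12|Z|^2\ge c_0C_*\rho^2\lambda^2-\tfrac12|Z|^2.$$

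Since $\langle\nabla,Z\rangle_C\le\frac12G(z)+\frac12|Z|^2$, inequality (A.1) shows that $F$ drops by at least

$$(c_0C_*-1-24/c_0)\,\rho^2\lambda^2\ge R.\qquad∎$$

**Proof of Theorem 4.1.** We first show that, with probability at least $c_0/8$, some rule in line 3 of Algorithm 2 applies. Suppose the epoch is accurate, so that $F$ decreases along it. We may assume $F(z^0)-F(z^\tau)<R$ and $G(z^\tau)\le2R$, since otherwise $z^\tau$ or its Lloyd step satisfies the second rule. This excludes case (c), by Lemma A.3.

In case (d), $G(z^\tau)\le25$, so the first rule applies.

In case (b), Lemmas A.3 and A.4 give a crowded window. If $G(z^{t_0})>2R$, the Lloyd step from $z^{t_0}$ satisfies the second rule. Otherwise the probe does so with probability at least $c_0/4$.

In case (a), reassign $C_j$ to a center $l$ with $D_{jl}=D_j$. That center is at distance $\varrho\le\frac32D_j$ from $z_j^\tau$. The objective rises by at most

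$$p_j\big(\|\nabla_j\|\varrho+\tfrac12\varrho^2\big)\le\tfrac12G(z^\tau)+p_j\varrho^2\le R+\tfrac94W\le4W,$$

so the third rule applies.

A deletion loses at most half of $\Gamma$, so $0\le\Gamma\le25T$ throughout. There are at most $k-1$ deletions. Every other update raises $\Gamma$ by $\Omega(\max\{1,\sqrt\Gamma/\kappa\})$. Between two deletions there are therefore $O(\min\{T,\kappa^2\})$ updates with $\Gamma\le\kappa^2$. Each later update raises $\sqrt\Gamma$ by $\Omega(1/\kappa)$. In total, the expected number of iterations is $O(k\min\{T,\kappa\sqrt T\})$.

An iteration uses $O(k^3JN)$ calls for refreshes and candidates, and $O(kR^4)$ calls for sampling. Since $R\le\sqrt T/\kappa$, we have $R^4\le N$ and $J=O(\log\log(16+T/\kappa^2))$. The bound follows. ∎

## Appendix B. Lower bounds

The notation of this appendix is independent of Appendix A. We first treat $k=2$. In B.1–B.3, the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on any parameter, including $K$. A vector is $O(s)$ if its norm is. We take $K$ to be a sufficiently large absolute constant.

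### B.1. The construction

Let $\delta\le K^{-14}$ be a power of two, and let $S\ge1/\delta$ be an integer. Let $b$ be the smallest power of two with $b\ge\max\{S,1000\ln N\}$. Put

$$\Lambda=K^3,\quad E=S\delta+1,\quad D=K\sqrt{\Lambda E},\quad\ell=\sqrt{\delta/b},\quad n_z=Sb+b/\delta.$$

Note that $n_z\ell^2=E$. Take an integer $M\ge\Lambda D/\delta$ and put $n=Mn_z$. A point is

$$x=(a,u_1,\dots,u_S,r,w)\in\mathbb R\times(\mathbb R^b)^S\times\mathbb R^{b/\delta}\times\mathbb R^n.$$

Write $z=(u_1,\dots,u_S,r)\in\mathbb R^{n_z}$. Let $\Pi$ clip each coordinate to $[-\ell,\ell]$, and let $e_0$ be the unit vector of the coordinate $a$. Fix orthonormal vectors $e_1,\dots,e_S\in\{\pm\ell\}^{b/\delta}$, taken from a Hadamard matrix.

The hidden data are independent uniform *targets* $v_t\in\{\pm\ell\}^b$ and *keys* $\sigma_t\in\{\pm1\}^n$, for $t\in[S]$. Informally, the first block $u_t$ that is far from its target pulls $r$ to $e_t$. The clustering then spells out $\sigma_t$ in $w$, and this switches on a force pulling $u_t$ to $v_t$.

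Fix a smooth function $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\psi'>0$ on $(0,1)$. Put $\psi_{[s,s']}(\xi)=\psi((\xi-s)/(s'-s))$. Fix a smooth odd $\chi$ with $|\chi|\le1$ and $\chi=1$ on $[1/3,\infty)$. Let $H(r)=\sqrt{1+\|r\|^2}$. Define

$$d_t=\frac{\|u_t-v_t\|}{\sqrt\delta},\qquad\alpha_t=\frac\pi2\psi_{[0.2,0.3]}(d_t),\qquad\omega_t=\sin^2\alpha_t\prod_{s<t}\cos^2\alpha_s,$$

$$\hat w=\Lambda\sqrt{n/\delta}\,w,\qquad c_t=\frac1n\sum_p\sigma_{t,p}\chi(\hat w_p),\qquad\gamma_t=\psi_{[1/4,1/2]}(c_t),$$

$$\Phi=\delta\Big[KH\Big(r-\sum_t\omega_te_t\Big)+K^2\sum_t\psi_{[0.1,0.4]}(d_t)+\Lambda^{-2}\sum_t\omega_t\gamma_t\psi_{[0.1,4]}(d_t)\Big].$$

Next define

$$\beta_t(r)=\psi_{[1/4,1/2]}(\|r+e_t\|)-\psi_{[1/4,1/2]}(\|r-e_t\|).$$

These functions are odd, have disjoint supports inside $\{\|r\|\le3/2\}$, and satisfy $\beta_t=1$ within distance $1/4$ of $e_t$. Put

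$$\beta=\sum_t\beta_t,\qquad\zeta_p=\sum_t\sigma_{t,p}\beta_t,\qquad q(x)=\frac{\|x\|^2}{2D}+\lambda H(r),$$

where $\lambda=6\sup\|\nabla^2\beta_1\|=O(1)$.

Let $\mathcal T_M$ be the set of midpoints of $M$ equal subintervals of $[-1,1]$, and enumerate $\mathcal T_n$ as $\tau_1,\dots,\tau_n$. The instance has three groups of $2n$ functions each.

- **Anchors.** There are $n$ copies each of $\phi(x)$ and $\phi(-x)$, where
$$\phi(x)=\tfrac\Lambda2\|x-De_0\|^2-\tfrac12\|x\|^2-q(x)+\tfrac12\beta(r)^2+\Phi(x).$$
- **Flatteners.** For each $c\in[n_z]$, $\tau\in\mathcal T_M$ and sign,
$$f_{c,\tau,\pm}(x)=\tfrac12\|x\|^2+\Lambda E\big(\tau\chi(a/D)\mp z_c/\ell\big).$$
- **Key functions.** For each $p\in[n]$ and sign,
$$f_{p,\pm}(x)=q(x)+\tau_p\chi(a/D)\mp\big(\zeta_p(r)+\sqrt{\delta n}\,w_p\big).$$

We also allow fewer than $6n_z$ *fillers* $\frac12\|x\|^2$, in order to reach a prescribed $N$. The starting point is $X^{(0)}=(De_0,-De_0)$, and the accuracy is $\epsilon=\delta$.

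### B.2. Smoothness and the sublevel set

**Lemma B.1.** *We have $\|\nabla^2\Phi\|=O(K^2)$ and $|\partial\Phi/\partial w_p|=O(\Lambda^{-1}\sqrt{\delta/n})$. All functions are $2\Lambda$-smooth and $\frac1{2D}$-strongly convex, and the anchors are $\frac\Lambda2$-strongly convex.*

*Proof.* Let $\mathbf 1_t$ be the standard basis of $\mathbb R^{S+1}$. Define unit vectors by $\rho^{S+1}=\mathbf 1_{S+1}$ and $\rho^t=\sin\alpha_t\,\mathbf 1_t+\cos\alpha_t\,\rho^{t+1}$. With $\rho=\rho^1$ we have $\omega_t=\rho_t^2$.

Move $u/\sqrt\delta$ along a line at unit speed. Since $\alpha_t$ depends only on block $t$, both $\sum\dot\alpha_t^2$ and $\sum|\ddot\alpha_t|$ are $O(1)$. Differentiating the recursion, and using orthogonality for the first bound, gives

$$\|\dot\rho^t\|^2\le\dot\alpha_t^2+\|\dot\rho^{t+1}\|^2,$$

$$\|\ddot\rho^t\|\le|\ddot\alpha_t|+\dot\alpha_t^2+2|\dot\alpha_t|\sin\alpha_t\|\dot\rho^{t+1}\|+\cos\alpha_t\|\ddot\rho^{t+1}\|.$$

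Thus $\|\dot\rho^t\|=O(1)$, and unrolling gives $\|\ddot\rho\|=O(1+\sum_t|\dot\alpha_t|\rho_t)=O(1)$. It follows that $\sum_t(\omega_t+|\dot\omega_t|+|\ddot\omega_t|)=O(1)$.

Also $|\partial\gamma_t/\partial w_p|=O(\Lambda/\sqrt{n\delta})$ and $\|\nabla^2\gamma_t\|=O(\Lambda^2/\delta)$, while $H$ has bounded first and second derivatives. The product and chain rules give the claims on $\Phi$.

An anchor now has Hessian $\Lambda I+O(K^2)$, and a flattener has Hessian $I+O(K^{-2})$. On $\{\|r\|\le3/2\}$ we have $\nabla^2H\succeq I/6$, so $\lambda H\mp\zeta_p$ is convex. The Hessian of a key function therefore lies between $(D^{-1}-O(D^{-2}))I$ and $O(1)I$. ∎

**Lemma B.2.** *We have $F(X^{(0)})-F^*=O(\Lambda^2E)$. If $F(X)\le F(X^{(0)})$, then after relabeling*

$$\|x_1-De_0\|\le D/4,\qquad\|x_2+De_0\|\le D/4.$$

*Moreover, $\phi(x)$ is assigned to $x_1$ and $\phi(-x)$ to $x_2$.*

*Proof.* Let $\mathcal F=NF/(2n)$, which is the sum of the three group averages and the filler term. Direct evaluation gives $\mathcal F(X^{(0)})=O(D^2)$.

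Since $\Phi\ge0$ and $q\le\|x\|^2+O(1)$, we have $\phi(x)\ge\frac\Lambda4\|x-De_0\|^2-O(D^2)$. By the AM–GM inequality, for $x\ne0$,

$$f_{c,\tau,\pm}(x)\ge-\frac{\Lambda^2E^2z_c^2}{2\ell^2\|x\|^2}-\Lambda E,\qquad f_{p,\pm}(x)\ge-\frac{D\delta n\,w_p^2}{2\|x\|^2}-2.$$

At $x=0$ the same bounds hold without the fractions. Add the fractions for the two centers and average over $c$, respectively $p$. The flatteners contribute at least $-2\Lambda^2E$, and the key functions at least $-D\delta-2$. Since $D^2\le\Lambda^2E$,

$$\mathcal F(X)\ge\tfrac\Lambda8\Big(\min_j\|x_j-De_0\|^2+\min_j\|x_j+De_0\|^2\Big)-O(\Lambda^2E).$$

This bounds the gap. In the sublevel set, it also makes both squared distances $O(\Lambda E)=O(D^2/K^2)$. Finally, $\phi(x_1)\le\Lambda D^2/32+O(D^2)$ whereas $\phi(x_2)\ge\Lambda D^2/2-O(D^2)$, and symmetrically for $\phi(-x)$. ∎

### B.3. Every solution is close to all targets

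**Lemma B.3.** *Let $X$ be a $\delta$-solution, labeled as in Lemma B.2, and put $y=(x_1-x_2)/2$. Then $d_t(y)\le0.2$ for every $t$.*

*Proof.* Put $m=(x_1+x_2)/2$ and $\vartheta=\delta+\|m\|$. Below, $z,u_t,r,w$ denote the blocks of $y$. Let $\varsigma_i=1$ on $C_1$ and $\varsigma_i=-1$ on $C_2$. The condition $G\le\delta^2$ implies

$$\frac1{2n}\sum_i\nabla f_i(m+\varsigma_iy)=O(\delta),\tag{B.1}$$

$$\frac1{2n}\sum_i\varsigma_i\nabla f_i(m+\varsigma_iy)=O(\delta).\tag{B.2}$$

The fillers contribute $O(D/M)=O(\delta)$ and can be ignored. The function $\chi(a/D)$ equals $1$ near $x_1$ and $-1$ near $x_2$. We will use that $q$ is even, $\zeta_p$ is odd, and $\nabla q=O(1)$ on the ball of radius $2D$.

*Step 1: anchors.* Their contribution to (B.1) is $\frac12[\nabla\phi(y+m)-\nabla\phi(y-m)]$, which has norm at least $\frac\Lambda2\|m\|$. Their contribution to (B.2) is

$$\Lambda(y-De_0)-y-\nabla q(y)+\beta\nabla\beta(r)+\bar\nabla\Phi+O(\|m\|),$$

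where $\bar\nabla\Phi=\frac12[\nabla\Phi(y+m)+\nabla\Phi(y-m)]$.

*Step 2: flatteners.* We have

$$f_{c,\tau,\pm}(x_1)-f_{c,\tau,\pm}(x_2)=2\langle m,y\rangle+2\Lambda E(\tau\mp z_c/\ell).$$

So $\varsigma=\operatorname{sign}(\pm z_c/\ell-\tau)$ unless $|\tau\mp z_c/\ell|\le\theta$, where $\theta=2D\|m\|/(\Lambda E)$. For fixed $c$ and sign, the mean of $\varsigma$ over $\tau$ is therefore $\pm(\Pi z)_c/\ell+O(\theta+1/M)$. The mean over the whole group is $\bar\varsigma=O(\theta+1/M)$.

The linear terms cancel in (B.1), so the contribution there is $m+\bar\varsigma y=O(K^2\|m\|+\delta)$. Using $E/(n_z\ell)=\ell$, the contribution to (B.2) is

$$y-\Lambda\Pi z+O(\|m\|)+\mathcal E.$$

Here $\mathcal E$ lies in the $z$-block, and $\mathcal E=O(\Lambda\sqrt E(\theta+1/M))=O(\Lambda\|m\|+\delta)$.

*Step 3: key functions.* Put $\eta_p=\frac12(\varsigma_{p,+}-\varsigma_{p,-})\in\{0,\pm1\}$, and regard $\eta$ as a vector in the $w$-block. Let $\bar\varsigma'$ be the mean of $\varsigma$ over this group. The contribution to (B.1) is $\bar\varsigma'\nabla q(y)+O(\|m\|)$. The contribution to (B.2) is

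$$\nabla q(y)-\frac1n\sum_p\eta_p\nabla\zeta_p(r)-\sqrt{\delta/n}\,\eta+O(\|m\|).$$

Adding the three groups, the $w$-block of (B.2) reads $\Lambda w+\bar\nabla_w\Phi-\sqrt{\delta/n}\,\eta=O(\vartheta)$. By Lemma B.1,

$$\hat w_p=\eta_p+O(1/\Lambda)+\xi_p,\qquad\|\xi\|=O(\vartheta\sqrt{n/\delta}).\tag{B.3}$$

All but $O(\delta n)$ indices have $|\xi_p|\le\vartheta/\delta$, and for these $\sqrt{\delta n}\,w_p=\delta\hat w_p/\Lambda=O(\vartheta)$.

Choose $s$ with $r\in\operatorname{supp}\beta_s$, or any $s$ if there is none. Then $\zeta_p=\sigma_{s,p}\beta$ near $r$. For the indices just described,

$$\tfrac12\big(f_{p,\pm}(x_1)-f_{p,\pm}(x_2)\big)=\tau_p\mp\sigma_{s,p}\beta(r)+O(\vartheta).$$

Only $O(\vartheta n)$ of the $\tau_p$ lie within $O(\vartheta)$ of $\beta(r)$ or $-\beta(r)$. Hence $\varsigma_{p,\pm}=\operatorname{sign}(\pm\sigma_{s,p}\beta(r)-\tau_p)$ for all but $O(\vartheta n)$ indices. Averaging over the grid gives

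$$\bar\varsigma'=O(\vartheta),\qquad\frac1n\sum_p\eta_p\sigma_{s,p}=\beta(r)+O(\vartheta).\tag{B.4}$$

*Step 4: the reduced equation.* Now (B.1) gives $\frac\Lambda2\|m\|=O(K^2\|m\|+\delta)$, so $\|m\|=O(\delta/\Lambda)$. Consequently $\vartheta=O(\delta)$, $\mathcal E=O(\delta)$ and $\bar\nabla\Phi=\nabla\Phi(y)+O(\delta)$. By (B.4), the term $\frac1n\sum_p\eta_p\nabla\zeta_p$ cancels $\beta\nabla\beta$ up to $O(\delta)$. The $z$-block of (B.2) becomes

$$\Lambda(z-\Pi z)+\nabla_z\Phi(y)=O(\delta).\tag{B.5}$$

*Step 5: no target is missed.* Suppose $d_t>0.2$ for some $t$, and take the first such $t$. Let $\mathcal R$ be the inner product of the $u_t$-block of the left side of (B.5) with the unit vector along $u_t-v_t$. Then $\mathcal R=O(\delta)$. Since $v_t$ lies in the box,

$$\langle u_t-\Pi u_t,u_t-v_t\rangle\ge\|u_t-\Pi u_t\|^2\ge0.\tag{B.6}$$

If $d_t<0.3$, the middle term of $\Phi$ contributes $\Omega(K^2\sqrt\delta)$ to $\mathcal R$, and the other two contribute $O(K\sqrt\delta)$. This is a contradiction.

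If $d_t\ge0.3$, then $\omega=\mathbf 1_t$ and $\nabla_{u_t}\omega=0$. The $r$-block of (B.5) is

$$\Lambda(r-\Pi r)+\delta K\,\nabla H(r-e_t)=O(\delta).$$

Pair it with $r-e_t$ and use the analogue of (B.6). This gives $\|r-e_t\|=O(1/K)$, so $s=t$ and $\beta(r)=1$.

By (B.4), $\eta_p=\sigma_{t,p}$ for all but $O(\delta n)$ indices. By (B.3), $\chi(\hat w_p)=\sigma_{t,p}$ for all but $O(\delta n)$ indices. Hence $\gamma_t=1$.

All terms of $\mathcal R$ are now nonnegative. If $d_t\le3$, the last term of $\Phi$ contributes $\Omega(\Lambda^{-2}\sqrt\delta)=\Omega(K\delta)$. If $d_t>3$, then $\|u_t-\Pi u_t\|\ge(d_t-2)\sqrt\delta$, and (B.6) contributes at least $\Lambda\sqrt\delta/3$. Both contradict $\mathcal R=O(\delta)$. ∎

### B.4. Proof of Theorem 4.2

From here on, $K$ is fixed and constants may depend on it.

*More centers.* For $k>2$, add the functions $\frac12\|x-jBe_0\|^2$ for $j\in[k-2]$, with initial centers at their minimizers. The initial objective value and a lower bound on all functions can be taken independent of $B$. So in the sublevel set, each function is assigned to a center within a distance of its minimizer that does not depend on $B$.

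For large $B$, the new functions therefore occupy $k-2$ centers that serve nothing else. The remaining two centers are the ones of smallest norm. Since $N=O(n)$ below, Lemmas B.2 and B.3 apply to them.

*Parameters.* Rescaling arguments and values preserves $\kappa$ and $T$. By Lemmas B.1 and B.2, the instance has condition number $O(\sqrt E)$ and satisfies $L(F(X^{(0)})-F^*)/\epsilon^2=O(E/\delta^2)$. It therefore satisfies Assumption 2.1 whenever $E\le c_1\min\{\kappa^2,\delta^2T\}$, for a small constant $c_1$.

Let $\delta$ be the largest power of two not exceeding $\min\{K^{-14},\kappa/\sqrt T\}$, and let $S=\lfloor c_1\delta T/2\rfloor$. For large $C_0$ we have $S\delta\ge1$ and $E\le c_1\delta^2T\le c_1\kappa^2$. Moreover,

$$S=\Omega(\min\{T,\kappa\sqrt T\}).$$

Put $M=\lfloor(N-k+2)/(6n_z)\rfloor$. Since $n_z=O(T(T+\ln N))$ and $\Lambda D/\delta=O(\sqrt T)$, the hypothesis on $N$ gives $M\ge\Lambda D/\delta$. It also gives $N\le7n$ and $d\le N$.

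*Counting calls.* Consider an algorithm making at most $nS/8$ calls. Treat the vector $y$ computed from its output as one further query point. A point $x$ *touches* stage $t$ if

$$d_t(x)\le0.4,\quad\text{or}\quad d_t(-x)\le0.4,\quad\text{or}\quad|c_t(x)|\ge1/4.$$

A call has *type* $t$ if it is a call to a key function with $r\in\operatorname{supp}\beta_t$. Each call has at most one type.

Fix $t$, the algorithm's random seed, and all hidden data except $(v_t,\sigma_t)$. Modify the anchors by replacing $\alpha_t$ with $\pi/2$, $\psi_{[0.1,0.4]}(d_t)$ with $1$, and $\gamma_t$ with $0$. The modified anchors do not depend on $(v_t,\sigma_t)$. They agree with the true anchors near every point that does not touch stage $t$. So the true and modified runs coincide until the first touching point has been chosen.

In the modified run, $v_t$ is independent of all queries. The event $d_t\le0.4$ requires the signs of $u_t$ to differ from those of $v_t$ in at most $0.16b$ places. By Hoeffding's inequality, this has probability at most $e^{-b/5}$.

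The key $\sigma_t$ is seen only through calls of type $t$, each of which reveals at most one entry. The unrevealed entries remain independent and uniform. While at most $n/8$ entries are revealed, Hoeffding's inequality gives $\Pr(|c_t|\ge1/4)\le2e^{-n/128}$.

Since $n\ge b\ge1000\ln N$, each query made after at most $n/8$ calls of type $t$ touches stage $t$ with probability at most $4N^{-7}$. Take a union bound over at most $N$ stages and $N^2$ query points. With probability at least $3/4$, the true run touches no stage $t$ until it has made more than $n/8$ calls of type $t$.

By Lemma B.3, a successful run touches every stage. On this event it would need more than $nS/8$ calls. Finally, $nS/8=\Omega(N\min\{T,\kappa\sqrt T\})$. ∎

### B.5. Proof of Theorem 4.3

Delete the key functions and set $q=\beta=0$ and $\gamma_t\equiv1$. Take $M=\lfloor(N-k+2)/(4n_z)\rfloor$. All functions are now $\frac12$-strongly convex, so the condition number is at most $4\Lambda$. Lemmas B.2 and B.3 hold with the same proofs, omitting the parts about keys. Let $\delta$ be the largest power of two not exceeding $K^{-14}$, and let $S=\lfloor c_1\delta T/2\rfloor=\Omega(T)$.

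Suppose that $d_s(x)>0.4$ for all $s\ge t$. Then near $x$ we have $\alpha_t=\pi/2$, and hence $\omega_s=0$ for $s>t$. So $\Phi$ agrees near $x$ with a fixed function $\Phi^{(t)}$ that depends only on $v_1,\dots,v_t$.

Run an algorithm for $S-1$ rounds, answering round $t$ with $\Phi^{(t)}$ in place of $\Phi$. Regard the output vector $y$ as round $S$. The points of round $t$ are independent of $v_t,\dots,v_S$. Except with probability $2N^4e^{-b/5}<1/4$, every point $x$ of every round $t$ therefore satisfies $d_s(\pm x)>0.4$ for all $s\ge t$.

On this event the run coincides with the true run, and $d_S(\pm y)>0.4$. By Lemma B.3, the output is not a solution. ∎
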